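# Exact SDP and SOCP Relaxations of Nonconvex Quadratic Optimization Problems under a Sign Condition on the Elementary Vectors of a Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim and Kojima proved that the SDP (semidefinite programming) and SOCP (second order cone programming) relaxations of a quadratic optimization problem are exact if one change of signs of the variables makes all off-diagonal coefficients nonpositive. We extend this theorem to problems on an arbitrary subspace $W\subseteq\mathbb R^n$, replacing the coordinate vectors by the elementary vectors of $W$. Under the resulting sign condition, both relaxations are exact for any number of quadratic inequalities and any right-hand sides. For $W=\mathbb R^n$ the condition is that of Kim and Kojima. Already for a hyperplane, it covers problems that no linear change of variables brings into their class.

We also prove a converse. Fix finitely many convex quadratic forms on $W$, and consider all feasible problems whose objective and constraint functions are nonnegative diagonal forms minus nonnegative combinations of the fixed forms. The SDP relaxation is exact for all of them if and only if the SOCP relaxation is, and if and only if the sign condition holds. This property can be decided in polynomial time for a fixed number of linear equations, and is coNP-hard in general.

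**Key words.** Nonconvex quadratic optimization problem, semidefinite programming relaxation, second order cone programming relaxation, linear equality constraints, elementary vectors

## 1 Introduction

This paper is about nonconvex quadratic optimization problems (QOPs) that are solved exactly by their SDP and SOCP relaxations. We look for conditions on the coefficient matrices that restrict neither the number of constraints nor the right-hand sides.

The basic result of this kind is due to Kim and Kojima [9], who built on work of Zhang [16]. A family of symmetric matrices $M_p$ is *uniformly almost OD-nonpositive* if some $\sigma\in\{-1,+1\}^n$ satisfies $[M_p]_{ij}\sigma_i\sigma_j\le0$ for all $p$ and all $i\ne j$. Theorems 3.4 and 3.5 of [9] state that both relaxations are exact for such data.

Sojoudi and Lavaei [14] gave conditions on the edges and cycles of the sparsity graph for real and complex problems. Their real sign condition is equivalent to the existence of $\sigma$. Conditions that depend on the numerical values of the data were obtained by Burer and Ye [6] for diagonal QOPs, by Azuma, Fukuda, Kim and Yamashita [2, 3] for forests and bipartite graphs, and by Wang and Kılınç-Karzan [15] in terms of the convex Lagrange multipliers. Another line of work uses non-intersecting constraints [1, 10]. Recently, Kojima, Kim and Arima [11] combined convex, sign-pattern and separable blocks that overlap in single variables. Their sign-pattern blocks are those of [9, 14].

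Two further results are related to our setting. Oba and Tanigawa [12] characterized the multigraphs whose tensegrities can all be folded into one dimension, which is a rank-one property for squares of differences of variables. Blekherman, Dey, Dunbar and Kocuk [5] used an ordering of matrix entries to prove exactness of doubly nonnegative relaxations over the simplex.

The condition of [9] is tied to one coordinate system. The square of a linear form in three or more variables always violates it, although that function is convex. The theorem also does not survive the addition of an arbitrary linear equation, as the partition problem $x_i^2=1$ $(1\le i\le n)$, $a^Tx=0$ shows. Since any linear form can be introduced as an extra variable, both difficulties lead to QOPs on a subspace $W$.

Our purpose is to find the sign condition for such QOPs. There are two main results.

- Theorem 3.4 proves that both relaxations are exact under a sign condition on adjacent elementary vectors of $W$. The theorems of [9] are the case $W=\mathbb R^n$.
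- Theorem 4.1 proves that the condition is also necessary, when exactness is required for all right-hand sides and all data in a cone generated by the squares $x_i^2$ and finitely many concave forms.

Several tools are classical. Elementary vectors go back to Rockafellar [13]. Our closed orientations are a form of Las Vergnas' rank-two criterion for extensions of oriented matroids [4, Section 7.1]. Lemma 3.3 is proved by parametric dual simplex pivoting, and is related to the least-element theory of Cottle and Veinott [7]. The connection between simple extreme eigenvalues and convexity of joint numerical ranges is studied in [8]. Our proofs do not rely on results from these works.

Section 2 introduces the QOP and its relaxations. Section 3 proves sufficiency of the sign condition and Section 4 proves necessity. Section 5 gives explicit classes, separates them from the class of [9], and treats recognition. Section 6 contains concluding discussions.

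We write $\mathcal S^n$ and $\mathcal S^n_+$ for the symmetric and the positive semidefinite $n\times n$ matrices, $A\bullet B$ for $\sum_{i,j}A_{ij}B_{ij}$, and $e_i$ for the $i$th coordinate vector. For $M\in\mathcal S^n$, let $M[x,y]=x^TMy$ and $M[x]=M[x,x]$. Absolute values and inequalities of vectors are componentwise, and $\operatorname{supp}x=\{i:x_i\neq0\}$.

## 2 A QOP on a subspace and its relaxations

Let $W=\{x\in\mathbb R^n:Cx=0\}\neq\{0\}$. We study the QOP

$$
\left.\begin{array}{ll}
\text{minimize}& M_0[x]\\
\text{subject to}& M_p[x]\le\beta_p\ (1\le p\le m),\quad Cx=0,\quad (x_j^2)_{j\in J}\in\mathcal F.
\end{array}\right\}\tag{1}
$$

Here $M_p\in\mathcal S^n$, $J\subseteq\{1,\dots,n\}$, and $\mathcal F\subseteq\mathbb R^J$ is closed and convex. The last constraint is absent if $J=\emptyset$. Linear terms and affine equations are represented through a variable whose square is fixed at $1$. The homogeneous QOP of [9] is the case $C=O$, $J=\{1,\dots,n\}$.

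The SDP relaxation of (1) is

$$
\left.\begin{array}{ll}
\text{minimize}& M_0\bullet X\\
\text{subject to}& M_p\bullet X\le\beta_p\ (1\le p\le m),\quad CX=O,\quad (X_{jj})_{j\in J}\in\mathcal F,\\
&X\in\mathcal S^n_+.
\end{array}\right\}\tag{2}
$$

It is equivalent to the usual SDP relaxation of the problem obtained by eliminating the equations. Keeping only the principal minors of order at most two, as in [9], gives

$$
\left.\begin{array}{ll}
\text{minimize}& M_0\bullet X\\
\text{subject to}& M_p\bullet X\le\beta_p\ (1\le p\le m),\quad CX=O,\quad (X_{jj})_{j\in J}\in\mathcal F,\\
&X\in\mathcal S^n,\quad X_{ii}\ge0\ (1\le i\le n),\quad X_{ij}^2\le X_{ii}X_{jj}\ (i<j).
\end{array}\right\}\tag{3}
$$

This is an SOCP, since the condition on a pair $i<j$ can be written as $\|(X_{ii}-X_{jj},\,2X_{ij})\|\le X_{ii}+X_{jj}$. The optimal values of (3), (2) and (1) are nondecreasing in this order. We call a relaxation *exact* if its optimal value equals that of (1).

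## 3 A class of QOPs on a subspace that can be solved by SDP and SOCP

For an index set $T$, let $W(T)=\{x\in W:\operatorname{supp}x\subseteq T\}$. A nonzero $v\in W$ is *elementary* if $\dim W(\operatorname{supp}v)=1$, that is, if its support is minimal. Elementary vectors $v,w$ are *adjacent* if $\dim W(\operatorname{supp}v\cup\operatorname{supp}w)=2$. In that case they span this plane, and neither support contains the other.

An index set $B$ is a *basis* if $x\mapsto(x_i)_{i\in B}$ is a bijection from $W$ to $\mathbb R^B$. For $i\in B$ there is, up to sign, one $v^i\in W$ that vanishes on $B\setminus\{i\}$ and has $|v^i_i|=1$. These are the *fundamental vectors* of $B$. They are elementary and pairwise adjacent, because the vectors of $W$ vanishing on all but $k$ given indices of $B$ form a $k$-dimensional space.

**Definition 3.1.** *An orientation of $W$ is a set $\mathcal V$ of elementary vectors that is invariant under positive scaling and contains exactly one of $v,-v$ for each elementary $v$. It is closed if $v+w\in\mathcal V$ whenever $v,w\in\mathcal V$ are adjacent and $v+w$ is elementary.*

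For example, if $c^Tv\ne0$ for all elementary $v$, the elementary vectors with $c^Tv>0$ form a closed orientation $\mathcal V_c$. Once an orientation is given, we choose the fundamental vectors of each basis in it.

**Definition 3.2.** *A family $\mathcal M\subseteq\mathcal S^n$ is uniformly almost OD-nonpositive on $W$ if there is a closed orientation with the following property. For every $M\in\mathcal M$ and every basis $B$, some nonnegative diagonal matrix $D$ satisfies*

$$
(M-D)[v^i,v^j]\le0\qquad(i,j\in B,\ i\ne j).\tag{4}
$$

The matrix $D$ may depend on $M$ and $B$. If $W=\mathbb R^n$, there is only one basis, an orientation is a choice $v^i=\sigma_ie_i$, and every orientation is closed. Then (4) reads $M_{ij}\sigma_i\sigma_j\le0$, which is Definition 3.3 of [9].

In [9], a solution is recovered from $X$ as $\sum_i\sqrt{X_{ii}}\,\sigma_ie_i$. On a subspace, each basis gives such a formula. The next lemma shows that one of them also respects the bounds on the nonbasic variables.

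**Lemma 3.3.** *Let $\mathcal V$ be a closed orientation. For every $s\in\mathbb R^n_+$ there is a basis $B$ such that $x^B(s)=\sum_{i\in B}s_iv^i$ satisfies $|x^B(s)|\le s$.*

*Proof:* Let $\Sigma_B=\{s\ge0:|x^B(s)|\le s\}$ and $\Sigma=\bigcup_B\Sigma_B$. Since $|x^B_i(s)|=s_i$ for $i\in B$, only the inequalities with indices $l\notin B$ matter. Each $\Sigma_B$ is closed. It has interior points, obtained by taking $s>0$ with $s_l$ large for $l\notin B$.

Call $l\notin B$ *active* for $B$ at $s$ if $|x^B_l(s)|=s_l$. The points at which some basis has two active indices lie in finitely many subspaces of codimension two.

Suppose that $\Sigma\ne\mathbb R^n_+$. Join an interior point of some $\Sigma_B$ to a positive vector outside $\Sigma$. Both endpoints can be varied in open sets, so we may assume that the segment misses those subspaces. Let $s^*>0$ be the last point of the segment in $\Sigma$, say $s^*\in\Sigma_B$. Exactly one index $l$ is active for $B$ at $s^*$. Let $\varepsilon\in\{-1,+1\}$ satisfy $\varepsilon x^B_l(s^*)=s^*_l$, and put

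$$
\gamma_i=\varepsilon v^i_l\ \ (i\in B),\qquad \tau(s)=\sum_{i\in B}\gamma_is_i-s_l .
$$

Then $\tau(s^*)=0$, and $\tau(s)>0$ just beyond $s^*$ on the segment. As $s_l^*>0$, the set $P=\{i\in B:\gamma_i>0\}$ is nonempty.

For $i\in P$, let $u^i=v^i/\gamma_i$. The set $B_i=(B\setminus\{i\})\cup\{l\}$ is a basis, and up to sign its fundamental vectors are

$$
u^i\quad\text{and}\quad v^j-\gamma_ju^i\ \ (j\in B\setminus\{i\}).\tag{5}
$$

In particular, $u^j-u^i$ is elementary for distinct $i,j\in P$. Write $i\prec j$ if $u^j-u^i\in\mathcal V$. Exactly one of $i\prec j$ and $j\prec i$ holds. If $i\prec j\prec k$, then $u^j-u^i$ and $u^k-u^j$ are multiples of distinct fundamental vectors of $B_j$. They are therefore adjacent, and closedness gives $i\prec k$. Thus $\prec$ is a linear order.

Let $i$ be its least element. Then all vectors in (5) belong to $\mathcal V$. This is clear for $u^i$, and for $v^j-\gamma_ju^i$ when $\gamma_j=0$. When $\gamma_j>0$, the vector equals $\gamma_j(u^j-u^i)$. When $\gamma_j<0$, it is an elementary sum of two adjacent members of $\mathcal V$. Consequently,

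$$
x^{B_i}(s)=s_lu^i+\sum_{j\in B\setminus\{i\}}s_j(v^j-\gamma_ju^i)=x^B(s)-\tau(s)u^i .
$$

Just beyond $s^*$, the $i$th coordinate of this vector has absolute value $s_i-\tau(s)/\gamma_i<s_i$. The inequalities with indices outside $B\cup\{l\}$ are strict at $s^*$ and remain so nearby. Hence $s\in\Sigma_{B_i}$ just beyond $s^*$, contrary to the choice of $s^*$. ∎

**Theorem 3.4.** *(An extension of Theorems 3.4 and 3.5 of [9]). Assume that the family consisting of $M_p$ $(0\le p\le m)$ and $-e_je_j^T$ $(j\in J)$ is uniformly almost OD-nonpositive on $W$. Let $X$ be feasible for (2) or (3), let $s_i=\sqrt{X_{ii}}$, and let $\hat x=x^B(s)$ be given by Lemma 3.3. Then $\hat x$ is feasible for (1) and $M_0[\hat x]\le M_0\bullet X$. In particular, both relaxations are exact, and $\hat x$ is optimal whenever $X$ is.*

*Proof:* Put $\sigma_i=v^i_i\in\{-1,+1\}$ and $R=\sum_{i\in B}\sigma_iv^ie_i^T$. Then $Rx=x$ for $x\in W$. The matrix $X$ is symmetric and its columns lie in $W$, so

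$$
X=RXR^T=\sum_{i,j\in B}\sigma_i\sigma_jX_{ij}\,v^i(v^j)^T .
$$

Let $M$ be a member of the family, choose $D$ as in (4), and put $Z=M-D$. We have $\sigma_i\sigma_jX_{ij}\le s_is_j$, with equality for $i=j$. Hence

$$
Z\bullet X=\sum_{i,j\in B}\sigma_i\sigma_jX_{ij}Z[v^i,v^j]\ \ge\ \sum_{i,j\in B}s_is_jZ[v^i,v^j]=Z[\hat x].
$$

Also $D\bullet X\ge D[\hat x]$, because $|\hat x|\le s$. Therefore $M[\hat x]\le M\bullet X$.

For $M=M_p$, this gives the assertions about the objective and the quadratic inequalities. For $M=-e_je_j^T$, it gives $\hat x_j^2\ge X_{jj}$, and hence $\hat x_j^2=X_{jj}$ $(j\in J)$. Finally, $\hat x\in W$. ∎

The cone constraint for a pair $(i,j)$ is used only if $i,j\in B$ and $Z[v^i,v^j]\ne0$. Pairs for which this never happens may be omitted from (3). For $W=\mathbb R^n$, this gives the sparse SOCP of [9].

If the orientation is $\mathcal V_c$, then $\hat x$ is the unique solution of the linear program

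$$
\text{maximize } c^Tx\quad\text{subject to } Cx=0,\ |x|\le s.\tag{6}
$$

Indeed, every feasible $x$ equals $\sum_{i\in B}\xi_iv^i$ with $|\xi_i|\le s_i$, and $c^Tv^i>0$.

## 4 Necessity of the sign condition

Let $N_1,\dots,N_r\in\mathcal S^n$ be positive semidefinite on $W$, and let

$$
\mathcal K=\Big\{D-\sum_{k=1}^rt_kN_k:\ D\text{ nonnegative diagonal},\ t_k\ge0\Big\}.
$$

Every finite family of quadratic forms lies in such a cone. If the forms are given as differences of convex forms, one can also keep the given splitting: write the convex parts as sums of squares of linear forms, and introduce those linear forms as variables.

**Theorem 4.1.** *The following statements are equivalent.*

*(a) The SDP relaxation (2) is exact for every feasible QOP (1) with $J=\emptyset$ and $M_0,\dots,M_m\in\mathcal K$, where $m$ and $\beta$ are arbitrary.*

*(b) The SOCP relaxation (3) is exact for every such QOP.*

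*(c) Some orientation $\mathcal V$ satisfies $N_k[v,w]\ge0$ for all $k$ and all adjacent $v,w\in\mathcal V$.*

*(d) The family $\mathcal K$ is uniformly almost OD-nonpositive on $W$.*

We need three lemmas. The first connects (c) with (d).

**Lemma 4.2.** *If (c) holds, it holds with a closed orientation.*

*Proof:* Let $N=\sum_kN_k$, and call an elementary $v$ *null* if $N[v]=0$. For such $v$, we have $N_k[v,x]=0$ for all $x\in W$ and all $k$. We may therefore reorient the null vectors so that $c^Tv>0$ for a fixed generic $c$.

If the resulting orientation is not closed, it contains $u,v,w$ with $u+v+w=0$ and $v,w$ adjacent. These vectors are pairwise independent and lie in the plane $W(\operatorname{supp}v\cup\operatorname{supp}w)$, so they are pairwise adjacent. All terms in $0=N[u]+N[u,v]+N[u,w]$ are nonnegative, so $u$ is null. The same holds for $v$ and $w$. Then $c^T(u+v+w)>0$, a contradiction. ∎

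In the next two lemmas, $N$ is a single matrix that is positive semidefinite on $W$. We call $N$ *tight on $W$* if, for every $X\in\mathcal S^n_+$ with columns in $W$, some $x\in W$ satisfies

$$
x_l^2\le X_{ll}\ (1\le l\le n),\qquad N[x]\ge N\bullet X.\tag{7}
$$

Equivalently, the SDP relaxation of $\min\{-N[x]:x\in W,\ x_l^2\le s_l^2\ (1\le l\le n)\}$ is exact for all $s\ge0$.

We say that $(W,N)$ *splits* if $W=W(I)\oplus W(I^c)$ for some index set $I$, where both summands are nonzero and $N[x,y]=0$ for $x\in W(I)$, $y\in W(I^c)$. Put $S(\alpha)=\operatorname{Diag}(\alpha)-N$.

**Lemma 4.3.** *Let $N$ be tight on $W$. Assume that for some $\alpha>0$ the restriction of $S(\alpha)$ to $W$ is positive semidefinite, with null space $K$ of dimension at least two. Then $(W,N)$ splits.*

*Proof:* Increasing $\alpha_l$ replaces $K$ by $\{x\in K:x_l=0\}$, so we may assume $\dim K=2$. Choose $i,j$ such that $x_i,x_j$ are coordinates on $K$. Then $S(\alpha')$ is positive definite on $W$ for $\alpha'=\alpha+e_i+e_j$.

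Let the columns of $U$ be linearly independent and span $W$. When $S(a)$ is positive definite on $W$, put

$$
G(a)=U\big(U^TS(a)U\big)^{-1}U^T.
$$

The columns $g^l$ of $G(a)$ span $W$. They are characterized by

$$
g^l\in W,\qquad S(a)[g^l,x]=x_l\quad(x\in W).\tag{8}
$$

At $a=\alpha'$, the vector of $K$ with $(x_i,x_j)=(1,0)$ satisfies (8) for $l=i$. The one with $(x_i,x_j)=(0,1)$ satisfies it for $l=j$. So $G_{ii}=G_{jj}=1$ and $G_{ij}=0$ at $\alpha'$. Choose an open box $Q\ni\alpha'$ on which $S(a)$ is positive definite on $W$ and

$$
\bar a=a-e_i/G_{ii}(a)-e_j/G_{jj}(a)>0 .
$$

We claim that

$$
a\in Q,\ G_{ij}(a)=0\quad\Longrightarrow\quad G_{il}(a)G_{lj}(a)=0\ \ (1\le l\le n).\tag{9}
$$

Under the premise, $g^i$ and $g^j$ are orthogonal in the inner product $S(a)$, with squared norms $G_{ii}$ and $G_{jj}$. By (8),

$$
S(\bar a)[x]=S(a)[x]-x_i^2/G_{ii}-x_j^2/G_{jj}
$$

is the squared distance from $x\in W$ to $\operatorname{span}\{g^i,g^j\}$ in this inner product. Apply (7) to $X=g^i(g^i)^T+g^j(g^j)^T$. The resulting $x$ satisfies

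$$
0\le S(\bar a)[x]=\sum_l\bar a_lx_l^2-N[x]\le\sum_l\bar a_lX_{ll}-N\bullet X=S(\bar a)\bullet X=0 .
$$

Hence $x=\xi g^i+\eta g^j$, and $x_l^2=X_{ll}$ for every $l$ because $\bar a>0$. The cases $l=i,j$ give $\xi^2=\eta^2=1$. A general $l$ then gives $2\xi\eta\,G_{il}G_{lj}=0$. This proves (9).

By the Sherman–Morrison formula,

$$
G_{ij}(a+te_l)=G_{ij}(a)-\frac{t\,G_{il}(a)G_{lj}(a)}{1+tG_{ll}(a)}.
$$

Together with (9), this shows that a zero of $G_{ij}$ remains a zero when one coordinate is changed within $Q$. Starting from $\alpha'$, we obtain $G_{ij}\equiv0$ on $Q$.

Let $I=\{l:G_{il}\not\equiv0\text{ on }Q\}$, so that $i\in I$ and $j\notin I$. For $l\in I$ and $k\notin I$,

$$
0\equiv\partial G_{ik}/\partial a_l=-G_{il}G_{lk}.
$$

The entries of $G$ are rational functions, so $G_{lk}\equiv0$. Thus, at any $a\in Q$, we have $g^l\in W(I)$ for $l\in I$ and $g^k\in W(I^c)$ for $k\notin I$. These vectors span $W$, and $g^i,g^j\ne0$. So $W=W(I)\oplus W(I^c)$ with both summands nonzero. Finally, $g^l$ and $g^k$ have disjoint supports, so $N[g^l,g^k]=-S(a)[g^l,g^k]=-G_{lk}=0$. ∎

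**Lemma 4.4.** *If $N$ is tight on $W$, some orientation $\mathcal V$ satisfies $N[v,w]\ge0$ for all adjacent $v,w\in\mathcal V$.*

*Proof:* We use induction on $\dim W$. The assertion is trivial if $\dim W=1$ or if $N$ vanishes on $W$.

Suppose that $(W,N)$ splits. Every elementary vector lies in one summand, and adjacency within a summand is the same as in $W$. Moreover, $N$ is tight on each summand, since $X_{ll}=0$ forces $x_l=0$ in (7). The union of the orientations given by induction has the required property. We may therefore assume that $(W,N)$ does not split.

We first construct a continuous family of maximizers. Let $\omega(t)=(1-t)/t\in[0,\infty]$ for $t\in[0,1]$. For $\theta\in[0,1]^n$ define

$$
q_\theta(x)=\sum_l\omega(\theta_l)x_l^2,\qquad E(\theta)=\{x\in W:q_\theta(x)\le1\},
$$

with $\infty\cdot0=0$. The set $E(\theta)$ spans $W(\operatorname{supp}\theta)$. Let $\Omega$ be the set of $\theta$ such that $E(\theta)$ is bounded and $N[\cdot]$ has a positive maximum on it, attained at just one pair $\pm x$.

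If $\theta\in(0,1)^n$, the maximum $\lambda$ is positive. With $\alpha_l=\lambda\omega(\theta_l)$, the form $S(\alpha)$ is positive semidefinite on $W$, and all maximizers lie in its null space. That space is a line by Lemma 4.3. Hence $(0,1)^n\subseteq\Omega\subseteq[0,1]^n$, and $\Omega$ is star-shaped about the center of the cube.

The maximizing pair depends continuously on $\theta\in\Omega$. To see this, let $\theta^\nu\to\theta$ in $\Omega$. For large $\nu$,

$$
q_{\theta^\nu}(x)\ge\tfrac12\sum_l\min\{\omega(\theta_l),1\}x_l^2 .
$$

The right side is positive definite on $W$ because $E(\theta)$ is bounded. So the maximizers for $\theta^\nu$ are bounded. Their limit points lie in $E(\theta)$, since $q$ is jointly lower semicontinuous. For each $y\in E(\theta)$ we have $q_{\theta^\nu}(y)\to q_\theta(y)$, so the points $y/\max\{1,\sqrt{q_{\theta^\nu}(y)}\}\in E(\theta^\nu)$ converge to $y$. Every limit point of maximizers is therefore a maximizer for $\theta$, which proves continuity.

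Since $\Omega$ is contractible, the map $\theta\mapsto\pm x$ lifts through the double covering $W\setminus\{0\}\to(W\setminus\{0\})/\{\pm1\}$. We obtain a continuous maximizer $x(\theta)$ on $\Omega$.

Now we define the orientation. Let $v$ be elementary with $N[v]>0$. Let $\theta^v$ equal $1/2$ on $\operatorname{supp}v$ and $0$ elsewhere. Then $E(\theta^v)$ is a segment parallel to $v$, and $\theta^v\in\Omega$. Put the positive multiples of $x(\theta^v)$ in $\mathcal V$. Orient the elementary vectors with $N[v]=0$ arbitrarily.

If $N[v]>0$ and $E(\theta)$ is any nondegenerate bounded segment parallel to $v$, then

$$
x(\theta)\in\mathcal V.\tag{10}
$$

Indeed, $\operatorname{supp}\theta\supseteq\operatorname{supp}v$, so $E(\cdot)$ remains such a segment along the straight path from $\theta$ to $\theta^v$. Along this path, $x(\cdot)$ is a continuous nonzero multiple of $v$.

Let $v,w\in\mathcal V$ be adjacent with $N[v,w]\ne0$. Then $N[v],N[w]>0$. Put $T=\operatorname{supp}v\cup\operatorname{supp}w$. Choose $i\in T\setminus\operatorname{supp}w$ and $j\in T\setminus\operatorname{supp}v$, and scale so that $|v_i|=|w_j|=1$. For $0\le t\le1$, define $\theta(t)$ by

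$$
\theta_i=(1-t)/2,\quad\theta_j=t/2,\quad\theta_l=1\ (l\in T\setminus\{i,j\}),\quad\theta_l=0\ (l\notin T).
$$

Then

$$
E(\theta(t))=\{\xi v+\eta w:\ \omega(\theta_i)\xi^2+\omega(\theta_j)\eta^2\le1\}.
$$

For $0<t<1$, positive rescaling of $\xi$ and $\eta$ turns the maximization into the eigenvalue problem of a symmetric $2\times2$ matrix. Its off-diagonal entry is nonzero and has the sign of $N[v,w]$. So the maximizer is unique up to sign, and $\xi\eta N[v,w]>0$.

The whole path thus lies in $\Omega$. Write $x(\theta(t))=\xi(t)v+\eta(t)w$. By (10), $\xi(0)>0$ and $\eta(1)>0$. Neither function vanishes on $(0,1)$, so both are positive there. Hence $N[v,w]>0$. ∎

*Proof of Theorem 4.1:* Statement (c) implies (d) by Lemma 4.2, since distinct fundamental vectors of a basis are adjacent. Statement (d) implies (b) by Theorem 3.4, and (b) implies (a) by the ordering of the optimal values.

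Assume (a). Then $N=\sum_kN_k$ is tight on $W$. Let $\mathcal V$ be given by Lemma 4.4. To prove (c), it suffices to exclude

$$
N_k[v,w]>0>N_h[v,w]
$$

for adjacent $v,w$.

Suppose that this occurs. Choose $T,i,j$ as in the last proof, and put $X=vv^T+ww^T$. Consider minimizing $-N_k[x]$ over $x\in W$ subject to

$$
-N_h[x]\le-N_h\bullet X,\qquad x_l^2\le X_{ll}\ \ (l\in\{i,j\}\text{ or }l\notin T).
$$

The feasible set is compact and contains $v-w$, and $X$ is feasible for the SDP relaxation. By (a), there is $x=\xi v+\eta w$ with $|\xi|,|\eta|\le1$ such that

$$
(\xi^2-1)A[v]+(\eta^2-1)A[w]+2\xi\eta A[v,w]\ge0
$$

for both $A=N_k$ and $A=N_h$. In both cases $A[v],A[w]>0$. In one case the last term is nonpositive, which forces $\xi^2=\eta^2=1$. That last term is then negative, a contradiction. ∎

## 5 Explicit classes and recognition

### 5.1 QOPs with one linear equation

Let $W=\{x:x_1+\dots+x_n=0\}$ with $n\ge3$. The elementary vectors are the nonzero multiples of the vectors $e_j-e_i$. Two of them are adjacent exactly when their supports share one index. An orientation is a tournament on the indices, and it is closed exactly when it is transitive. After renumbering, a closed orientation is therefore $\mathcal V_c$ with $c=(1,2,\dots,n)^T$. Put

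$$
\mu^l_{ij}(M)=M_{ij}-M_{il}-M_{jl}+M_{ll}.
$$

**Corollary 5.1.** *Let $W$ be this hyperplane and $J\subseteq\{1,n\}$. Assume that each $M=M_p$ satisfies*

$$
\mu^l_{ij}(M)\ge0\quad\text{and}\quad\mu^l_{ij}(M)\ge\mu^l_{hk}(M)
$$

*for all $i<l<j$, the second inequality being required for all $h<k<l$ and all $l<h<k$. Then (2) and (3) are exact, and (6) recovers an optimal solution of (1) from an optimal solution of either relaxation.*

*Proof:* The basis omitting $l$ has $v^i=e_l-e_i$ for $i<l$ and $v^i=e_i-e_l$ for $i>l$. So (4) requires $D_{ll}\ge\mu^l_{hk}$ for pairs on the same side of $l$, and $D_{ll}\le\mu^l_{ij}$ for pairs on opposite sides. The assumption says that such a $D_{ll}\ge0$ exists. The matrices $-e_1e_1^T$ and $-e_ne_n^T$ also satisfy the assumption. Apply Theorem 3.4. ∎

Imposing $x_1^2=1$ and choosing the sign $x_1=-1$ gives inhomogeneous QOPs with the budget equation $x_2+\dots+x_n=1$.

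**Corollary 5.2.** *Let $p_1,\dots,p_n$ be points of a Euclidean space. The SDP relaxation of*

$$
\text{minimize }-\Big\|\sum_ix_ip_i\Big\|^2\quad\text{subject to }\sum_ix_i=0,\quad x_i^2\le s_i^2\ (1\le i\le n)\tag{11}
$$

*is exact for all $s\ge0$ if and only if the points can be numbered so that*

$$
(p_j-p_i)^T(p_k-p_j)\ge0\qquad(i<j<k).\tag{12}
$$

*In that case the SOCP relaxation is also exact.*

*Proof:* Let $N$ be the Gram matrix of the points. Exactness for all $s$ means that $N$ is tight on $W$. Lemmas 4.4 and 4.2 then give a numbering with (12). Conversely, (12) implies $(p_j-p_i)^T(p_k-p_i)\ge0$ and $(p_k-p_i)^T(p_k-p_j)\ge0$. Thus Theorem 4.1(c) holds. ∎

This class is not the class of [9] in other coordinates. Take the four points of the unit circle at angles $0,\pi/3,2\pi/3,\pi$, and let $w^k=e_{k+1}-e_k$. Then

$$
N[w^1,w^2]=N[w^2,w^3]=\tfrac12,\qquad N[w^1,w^3]=-\tfrac12,\tag{13}
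$$

and (12) holds.

**Proposition 5.3.** *For these four points, no linear parametrization $x=Uu$ $(u\in\mathbb R^3)$ of $W$ makes the coefficient matrices of (11) uniformly almost OD-nonpositive in the sense of [9].*

*Proof:* Suppose that one does, and absorb the sign vector in $U$. Then $U^TNU$ is entrywise nonnegative. Each row $a^T$ of $U$ satisfies $a_ha_k\le0$ for $h\ne k$. So it has at most two nonzero entries, and two such entries have opposite signs. Hence $a^Tu=0$ implies $a^T|u|=0$.

If $Uu$ is elementary, it follows that $U|u|$ is a multiple of $Uu$, so $u=\pm|u|$. Each $w^k$ is thus, up to sign, the image of a nonnegative vector. The product of the three numbers in (13) would then be nonnegative, but it equals $-1/8$. ∎

### 5.2 QOPs on an arbitrary subspace

Fix any $W$ and an orientation $\mathcal V_c$. The matrices satisfying (4) for all bases form a convex cone. It contains:

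- all nonnegative diagonal matrices;
- the matrices $-(b\tilde b^T+\tilde bb^T)$, where $b^Tv\ge0$ and $\tilde b^Tv\ge0$ for all $v\in\mathcal V_c$;
- a neighborhood of $-cc^T$, since this matrix satisfies the finitely many inequalities (4) strictly with $D=O$.

Any single vector $b$ is allowed in the second item, by taking for $c$ a small generic perturbation of $b$. The choice $b=e_1$, with $x_1^2=1$, covers all convex QOPs whose functions are sums of squares of affine functions plus constants. Thus Theorem 3.4 contains these convex problems as well as the class of [9].

For an example with many concave directions, fix $t_1<\dots<t_n$ and $d\le n$. Let $W$ consist of the vectors $(f(t_1),\dots,f(t_n))$, where $f$ is a polynomial of degree less than $d$. The elementary vectors correspond to the nonzero $f$ with $d-1$ roots among the $t_l$. Orient them by the leading coefficient. Then every functional $f\mapsto f^{(k)}(\tau)$ with $\tau\ge t_n$ is nonnegative on the orientation. Both relaxations are therefore exact when $J=\emptyset$ and all functions in (1) have the form

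$$
\sum_l\delta_lf(t_l)^2-\sum_\nu\rho_\nu f^{(k_\nu)}(\tau_\nu)f^{(k'_\nu)}(\tau'_\nu),\qquad\delta_l,\rho_\nu\ge0,\quad\tau_\nu,\tau'_\nu\ge t_n .
$$

Suppose that $d\ge3$, $n>d(d-1)$, and every $f(t_l)^2$ occurs as a constraint function. In any coordinates on $W$, any three of the forms $f(t_l)$ are independent. At most two of them can therefore be supported on a given pair of coordinates, so one has three nonzero coefficients. Its square produces a triangle in the sparsity graph with a positive product of entries. Hence no choice of coordinates makes the real sign conditions of [9, 14] hold, or makes the sparsity graph a forest or bipartite as in [2, 3].

### 5.3 Recognition

**Proposition 5.4.** *For rational $C,N_1,\dots,N_r$ as in Section 4, statement (a) of Theorem 4.1 can be decided in polynomial time if the number of rows of $C$ is fixed. In general it is coNP-hard, even for $r=2$ and matrices $N_k$ of rank one.*

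*Proof:* An elementary vector has at most $\operatorname{rank}C+1$ nonzero entries. With a fixed number of rows, all elementary directions and adjacent pairs can be listed in polynomial time. Condition (c) prescribes the product of the signs of $v$ and $w$ whenever they are adjacent and $N_k[v,w]\ne0$. This is a linear system over the field with two elements.

For hardness, let positive integers $a_1,\dots,a_q,L$ be an instance of subset sum. Let $W$ consist of the vectors $(u_k-u_l)_{0\le k<l\le q+1}$ with $u_0=0$. Its elementary vectors correspond to the nonzero multiples of the indicator vectors $1_S$ of nonempty sets $S\subseteq\{1,\dots,q+1\}$. Let $N_+$ and $N_-$ be the squares of the linear forms

$$
b_\pm(u)=\sum_{k=1}^qa_ku_k-\big(L\pm\tfrac12\big)u_{q+1}.
$$

If no subset sums to $L$, then $b_+(1_S)b_-(1_S)>0$ for every $S$. Orienting by $b_+$ gives (c).

If a subset $S'$ sums to $L$, take $S=S'\cup\{q+1\}$ and $k\in S'$. The vectors corresponding to $1_S$ and $1_{\{k\}}$ are adjacent, because the $u$ that vanish outside $S$ and are constant on $S\setminus\{k\}$ form a plane. The two bilinear forms take the values $-a_k/2$ and $a_k/2$ on this pair, so (c) fails. ∎

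## 6 Concluding discussions

(A) The sign vector of [9] is an orientation of the elementary vectors of $\mathbb R^n$. With this reading, the exactness theorem extends to every subspace, and the relaxation still needs only $2\times2$ minors. For the cones $\mathcal K$ of Section 4, the sign condition cannot be weakened. Whenever the SDP relaxation is exact on such a cone for all right-hand sides, so is the SOCP relaxation.

(B) The necessity result concerns whole families of problems. An individual QOP can have an exact relaxation without satisfying Definition 3.2. Also, when $W\ne\mathbb R^n$, nonpositivity of the off-diagonal entries alone does not imply Definition 3.2.

(C) For an orientation $\mathcal V_c$ with $c$ known, one linear program recovers the solution. This covers the class of [9] and the classes of Sections 5.1 and 5.2. For a general closed orientation, Lemma 3.3 guarantees a suitable basis, but we have not proved a polynomial bound on the work needed to find it.
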